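# A short proof of an existence criterion for least squares fitting by sums of positively weighted normal functions

Claude

*Autonomous unpublished manuscript*

**MSC:** 65D10, 62J02

**Keywords:** Nonlinear least squares; Sum of normal functions; Grain-size distribution; Existence theorem

## Abstract

Least squares fitting of finitely many data by a sum of $I$ normal functions is considered, with positive weights that are either free or confined to a bounded, relatively closed set, as percentages are. A short elementary argument shows that a solution exists if and only if some admissible sum fits at least as well as every sum in which one component is replaced by an explicit degenerate term. Some condition is needed: for $I\ge2$ and any $m\ge2^{I+1}$ nodes, there are positive data for which no solution exists.

## 1. Introduction

The grain-size curve of a sediment often has several peaks, which are attributed to different transport processes. Fitting the curve by a sum of simple distributions separates their contributions [2]. If the components are lognormal and $x$ is the logarithm of the grain size, the fitting function is

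$$
f(x)=\sum_{i=1}^I\frac{c_i}{\sqrt{2\pi}\,\delta_i}\exp\left[-\frac{(x-a_i)^2}{2\delta_i^2}\right],
$$

with locations $a_i$, widths $\delta_i$ and weights $c_i$. Since the parameter set is not compact, a least squares (LS) fit raises two questions:

1. When is the least error attained?
2. Which initial approximations keep a descent method in a compact set?

Jukić and Scitovski [3] studied the first question for one Gaussian curve. Chen, Lv and Qiao [1, Theorem 3.1] followed their approach to give an existence theorem for sums. Demidenko [4] and Jukić [5] developed the general principle of comparing the error with an *existence level*, which describes its behaviour at the boundary of the parameter set. Marković and Jukić [6] obtained a necessary and sufficient condition for the Bass model. Bukac [7] derived an existence theorem for exponential regression from the closure of the set of sampled functions.

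We borrow both the existence level and the use of sampled values. Two observations then make the proof short. By positivity, it is enough to follow a single component of the sum, so there is no induction on $I$ and no list of joint limits of the $3I$ parameters. The limit of that component is identified by one inequality when the weights are bounded, and by interpolation at three nodes when they are free.

The comparison with earlier work has a limitation. I had access only to the abstract and most of the Introduction of [1], where the theorem is announced under a condition that is not spelled out, and not to the full text of [3]. I therefore prove a necessary and sufficient condition. On the parameter sets treated here, no valid existence theorem can cover more data, but I have not derived my condition directly from the hypothesis of [1] or compared the proofs line by line. If that hypothesis requires only sufficiently many positive observations, then Section 4 shows that it must be strengthened.

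Section 2 formulates the problem, and Section 3 gives the existence theorem and its proof. Section 4 presents consequences and a counterexample to unconditional existence.

## 2. The LS problem for a sum of $I$ weighted normal functions

Fix nodes $x_1<\dots<x_m$ with $m\ge3$, observations $y\in\mathbb R^m$ and numbers $p_j>0$. Put $\|v\|^2=\sum_jp_jv_j^2$, and let $e_j$ be the $j$th coordinate vector. For $w=(a,\delta,c)$ in $\Omega=\mathbb R\times(0,\infty)^2$, define the *component*

$$
g(x;w)=\frac{c}{\sqrt{2\pi}\,\delta}\,e^{-(x-a)^2/(2\delta^2)},
\qquad G(w)=\big(g(x_j;w)\big)_{j=1}^m .
$$

A *least squares estimate* (LSE) is a minimizer of

$$
F(\theta)=\Big\|\sum_{i=1}^IG(w_i)-y\Big\|^2
\quad\text{on}\quad
P=\{\theta=(w_1,\dots,w_I)\in\Omega^I:(c_1,\dots,c_I)\in C\}.
$$

We consider two kinds of weight set $C$, each with a set $V\subset\mathbb R^m$ of *degenerate terms*.

**(B) Bounded weights.** The set $C$ is nonempty, bounded and relatively closed in $(0,\infty)^I$. Examples are given by $\sum c_i=1$, by $\sum c_i\le1$, and by $c_i\le1$ for all $i$. Here $V$ consists of the spikes $he_j$ with $h\ge0$.

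**(U) Unrestricted positive weights.** Here $C=(0,\infty)^I$. The set $V$ consists of the exponentials $(e^{\alpha+\beta x_j})_j$ with $\alpha,\beta\in\mathbb R$, together with the nonnegative vectors that vanish outside two adjacent nodes.

In either case, let $D$ be the infimum of the errors obtained by replacing one component with a degenerate term:

$$
D=\inf\Big\{\Big\|v+\sum_{i\ne k}G(w_i)-y\Big\|^2:\ \theta\in P,\ 1\le k\le I,\ v\in V\Big\}.
$$

We need two elementary facts. First, the inequality $\sqrt{2\pi}\,e^{u^2/2}\ge1+u^2$ gives

$$
0<g(x;w)\le\frac{c\,\delta}{\delta^2+(x-a)^2}. \tag{1}
$$

Second, as in the familiar linearization of Gaussian fitting [8], the components are exactly the functions

$$
e^{\alpha+\beta x-\gamma x^2},\qquad \alpha,\beta\in\mathbb R,\quad\gamma>0. \tag{2}
$$

The parameters $a=\beta/(2\gamma)$, $\delta=(2\gamma)^{-1/2}$ and $c=\sqrt{\pi/\gamma}\,e^{\alpha+\beta^2/(4\gamma)}$ depend continuously on $(\alpha,\beta,\gamma)$.

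## 3. The existence theorem

**Theorem 3.1.** *In cases (B) and (U), an LSE exists if and only if $F(\theta_0)\le D$ for some $\theta_0\in P$. Moreover, $\{\theta\in P:F(\theta)\le L\}$ is compact for every $L<D$.*

**Proof.** *Compactness.* Suppose that a sequence $\theta^n\in P$ with $F(\theta^n)\le L$ has no subsequence converging in $P$. We show that $L\ge D$.

Since $P$ is closed in $\Omega^I$, we may pass to a subsequence along which one triple $w_k^n=(a_n,\delta_n,c_n)$ eventually leaves every compact subset of $\Omega$. The components are positive and their sum is bounded at the nodes, so we may also assume that $G(w_k^n)\to v$. We claim that $v\in V$.

In case (B), pass to a further subsequence so that $a_n\to a^*\in[-\infty,\infty]$ and one of $|a_n|$, $\delta_n$, $1/\delta_n$, $1/c_n$ tends to infinity. As $c_n$ is bounded, the right side of (1) tends to zero at every $x\ne a^*$. Thus $v$ is a spike.

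In case (U), suppose first that $v$ has at least three positive entries. The quadratics $\ln g(\cdot\,;w_k^n)$ then converge at three nodes, so their coefficients converge by Lagrange interpolation. In the notation (2), the limit has $\gamma=0$, since otherwise $w_k^n$ would converge in $\Omega$. Thus $v$ is an exponential. If instead $v$ has at most two positive entries, no node lies between them, because a component attains its minimum over an interval at an endpoint. This proves the claim.

Replacing $G(w_k^n)$ with $v$ now gives

$$
\sqrt D\le\sqrt L+\|G(w_k^n)-v\|\longrightarrow\sqrt L .
$$

As $F$ is continuous, the compactness assertion follows.

*Sufficiency.* Let $F(\theta_0)\le D$. If $\theta_0$ is not already an LSE, then $F$ takes a value $L<D$. A minimizer of $F$ on the nonempty compact set $\{F\le L\}$ is an LSE.

*Necessity.* It suffices to prove $\inf_PF\le D$. This follows if every $v\in V$ is a limit of vectors $G(w)$, with the weight $c$ prescribed in case (B).

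In case (B), fix $c,h>0$. For small $\delta$, put

$$
a=x_j+\delta\sqrt{2\ln\frac{c}{\sqrt{2\pi}\,h\delta}}\,. \tag{3}
$$

Then $g(x_j;w)=h$, and $a\to x_j$ as $\delta\to0$. Hence $G(w)\to he_j$ by (1).

In case (U), the functions

$$
e^{\alpha+\beta x-x^2/n}
\qquad\text{and}\qquad
e^{\alpha+\beta x-n(x-x_j)(x-x_{j+1})} \tag{4}
$$

are components by (2). As $n\to\infty$, their sampled values tend, respectively, to any prescribed exponential and to any prescribed nonnegative vector that is positive exactly at $x_j$ and $x_{j+1}$.

In both cases, the remaining elements of $V$ are limits of those just obtained. $\square$

**Remark 3.2.** The theorem also bears on the second question of the Introduction. If $F(\theta_0)<D$, any iteration in $P$ that starts at $\theta_0$ and does not increase the error stays in a compact set. In addition, $F$ attains its minimum on every relatively closed subset of $P$ containing $\theta_0$, so further closed constraints may be imposed.

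**Remark 3.3.** In case (U) and in the three examples of (B), allowing zero weights does not affect existence for nonzero data $y\ge0$. A missing component can be restored by splitting another into two halves, so the only possible new fitting function is zero. Where it is admissible, a small multiple of any mixture fits better.

## 4. Consequences and a counterexample

**Corollary 4.1.**

(a) *In case (B) with $I\ge2$, an LSE exists if some admissible sum fits all the data at least as well as every sum of $I-1$ components fits the data with any one observation deleted.*

(b) *In case (B) with $I=1$, an LSE exists whenever all $y_j>0$.*

(c) *In case (U) with $I=1$ and all $y_j>0$, an LSE exists if and only if some component fits at least as well as every exponential.*

**Proof.** A spike affects only one observation. Omitting that observation from the error defining $D$ gives (a).

For (b), a best spike has the form $y_je_j$. For small $\delta$, the component (3) with $h=y_j$ agrees with $y$ at $x_j$ and lies strictly between $0$ and $y_l$ at every other node $x_l$. Its error is therefore less than $D$.

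For (c), the same argument with the second family in (4) gives a component that fits better than every vector supported on two adjacent nodes. Only the comparison with exponentials remains in Theorem 3.1. $\square$

A lower bound on the widths gives existence with no condition on the data.

**Proposition 4.2.** *Fix $\delta_0>0$. For every $y$, the error attains its minimum subject to $a_i\in\mathbb R$, $\delta_i\ge\delta_0$ and $0\le c_i\le1$. The same holds with the additional constraint $\sum c_i\le1$.*

**Proof.** By (1), $G(a,\delta,1)\to0$ as $|a|+\delta\to\infty$. Hence

$$
K=\{G(a,\delta,1):a\in\mathbb R,\ \delta\ge\delta_0\}\cup\{0\}
$$

is compact. The fitted vectors are exactly the sums $\sum c_iu_i$ with admissible weights and $u_i\in K$, since a term with $u_i=0$ can be realized by setting $c_i=0$. They form a compact set, which contains a point nearest to $y$. $\square$

Without such a bound, Corollary 4.1(b) does not extend to several components.

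**Proposition 4.3.** *Let $I\ge2$ and $m\ge2^{I+1}$, and let $C$ be any nonempty subset of $(0,\infty)^I$. For every choice of nodes there are positive data, with any prescribed positive sum, for which no LSE exists.*

**Proof.** Choose $(c_1,\dots,c_I)\in C$, a triple $w=(a,\delta,c_1)$, an index $j$ and $h>0$, and put

$$
y=G(w)+he_j .
$$

Taking $\delta$ large and then adjusting $h$ gives any prescribed sum. Keep the first component equal to $g(\cdot\,;w)$, and use (3) to make each of the others tend to $he_j/(I-1)$ at the nodes. This shows that $\inf_PF=0$. An LSE would therefore give a fitting function $f$ such that $f-g(\cdot\,;w)$ vanishes at $m-1$ nodes and equals $h$ at $x_j$.

We exclude this by the classical Rolle argument for exponential sums (compare [9, Part V]). Let $H=\sum_{i=1}^nR_ie^{q_i}$, where $R_i$ and $q_i$ are real polynomials with $\deg R_i<d$ and $\deg q_i\le2$, and $d\ge1$. We claim that $H\equiv0$ if it has at least $d(2^n-1)$ distinct real zeros.

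This is clear for $n=1$. For $n>1$, the $d$th derivative of $e^{-q_n}H$ has the same form, with $n-1$ terms and with $2d$ in place of $d$. By Rolle's theorem it has at least

$$
d(2^n-1)-d=2d(2^{n-1}-1)
$$

zeros, so it vanishes identically by induction. Thus $e^{-q_n}H$ is a polynomial of degree less than $d$ with at least $d$ zeros, which proves the claim.

Taking $d=1$ and $n=I+1$ gives $f-g(\cdot\,;w)\equiv0$, contrary to $h>0$. $\square$

## 5. Conclusions

For the weight sets (B) and (U), the existence of an LSE is decided by comparison with sums having one degenerate term. When the weights are percentages, that term is a spike at a single node. Such a spike can prevent existence even for positive data. For the three-component model, this happens for suitable data on every grid of at least 16 nodes.
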